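# Closed Loop Performance Guarantees for Greedy Active Inference with Log-Concave Priors and Steerable Log-Concave Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy heuristic for active sensing takes, at each stage, the observation with the largest mutual information. It is known to collect half the information of the best open loop plan, but it can be arbitrarily worse than the best closed loop policy. We prove a guarantee against the best closed loop policy for a class of nonlinear models in which feedback can be essential. The prior may be any log-concave density. Each sensor must respond to one linear function of the state through a log-concave likelihood, with independent noise and a freely adjustable offset. For binary sensors of this kind, including probit, logistic and noiseless comparators, the greedy heuristic is within a universal constant factor of optimal, for every dimension, horizon and noise level. For sensors with $m$ outcomes, the worst case factor is $\Theta(\log m)$. The proof uses Letwin's recent variance inequality for quadratic forms. The constants are not optimized.

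## 1 Introduction

Many sensors have to be aimed as well as selected. A network node that transmits one bit needs a threshold near the predicted signal [3], and a psychophysical trial needs a stimulus near the subject's limit of perception [4]. The right setting depends on earlier observations, so a plan fixed in advance is a weak benchmark for such sensors.

We measure performance by mutual information (MI). A closed loop policy $\pi$ chooses observation $z_t$ of a state $X$ using the history $h_{t-1}$ of earlier choices and outcomes. Its reward over $T$ stages is
$$J(\pi)=I(X;h_T)=\sum_{t=1}^T I(X;z_t\mid h_{t-1}),$$
where the conditioning includes the choice made at stage $t$. We write $J^*=\sup_\pi J(\pi)$.

Krause and Guestrin [2] used submodularity to bound the loss of greedy subset selection. Williams, Fisher and Willsky [1] treated observation sets that change over time, and showed that the closed loop greedy heuristic earns half the reward of the best *open* loop plan. They also showed that no fraction of $J^*$ can be guaranteed in general. The exception they identify is the linear Gaussian model, where feedback has no value.

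This paper gives a guarantee against $J^*$ for log-concave priors and steerable log-concave sensors (Assumption 1). In this class, feedback can increase the reward by an unbounded factor. The proof must therefore compare two closed loop policies directly. We run them on independent copies of the state and follow the determinant of a weighted average of their posterior covariances. Section 2 states the results, Section 3 analyzes one observation, and Section 4 carries out the comparison.

The property that takes the place of submodularity is the following.

**Definition 1.** *A nonnegative function $f$ is log-concave if $f(\lambda x+(1-\lambda)y)\ge f(x)^\lambda f(y)^{1-\lambda}$ for all $x,y$ and $0<\lambda<1$. A random vector is log-concave if its density is, and isotropic if it has mean zero and identity covariance.*

Logarithms are natural and $\|\cdot\|$ is the Frobenius norm. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants. Our one deep input is a theorem of Letwin [10, Theorem 1.2]: if $X$ is isotropic and log-concave and $N$ is symmetric, then
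$$\operatorname{Var}(X^TNX)\le 8\|N\|^2. \tag{1}$$
Any universal constant would serve, such as the one implied by the Kannan–Lovász–Simonovits theorem [11].

We also use these standard facts [15, 16, 17].

- Log-concavity is preserved by products of functions and by linear images of random vectors.
- An isotropic log-concave density $\varphi$ in dimension one or two satisfies $\varphi(x)\le Ce^{-c|x|}$.
- In dimension one, also $\varphi\le1$, $\varphi\ge c$ on $[-c,c]$, and $\varphi(y)\ge c\min\{P(Y\le y),P(Y\ge y)\}$ for $Y\sim\varphi$.

## 2 A Closed Loop Performance Guarantee

A simple example shows how far apart the open and closed loop benchmarks can be.

**Example 1.** *Let $X$ be uniform on $[0,1]$. At each stage we may observe the comparator $\mathbf 1\{X>\theta\}$ for any $\theta$. Thresholds fixed in advance produce at most $T+1$ outcome strings, so they earn at most $\log(T+1)$. Bisection earns $T\log 2$.*

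Our model keeps the adjustable threshold. It adds noise, arbitrary dimension and a changing choice among sensors.

**Assumption 1.** *The state $X\in\mathbb R^n$ has a log-concave density. At stage $t$ we choose a sensor $u$ from a finite set $U_t$, and a setting $q\in\mathcal Q_u$. The sensor has a fixed vector $a_u\neq0$. Given $X$ and the past, its outcome has density $q(z\mid a_u^TX)$ with respect to some base measure. Moreover:*

1. *(Log-concavity) Each likelihood $y\mapsto q(z\mid y)$ is log-concave.*
2. *(Steering) If $q\in\mathcal Q_u$ and $\theta\in\mathbb R$, then $q(z\mid y-\theta)$ also belongs to $\mathcal Q_u$.*

All policies are taken to be measurable, and a sensor may appear in several sets $U_t$. Every posterior is log-concave under Assumption 1.

The permitted sensors include probit and logistic responses with adjustable intercept, linear measurements in log-concave noise, and interval quantizations of such measurements with adjustable offset. Tracking problems are included: for a linear system with independent log-concave initial state and process noises, let $X$ collect those variables.

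The guarantee depends on each sensor only through a scalar curve.

**Definition 2.** *The information curve of sensor $u$ is*
$$F_u(s)=\sup_{q\in\mathcal Q_u}I(Y;Z),\qquad Y\sim\mathrm{Unif}[0,s],\quad Z\sim q(\cdot\mid Y).$$
*Let $\bar F_u(s)=\sup_{r\le s}F_u(r)$, which we assume finite throughout. Let $\kappa\in[1,\infty]$ be the least number such that $\bar F_u\le\kappa F_u$ for every sensor.*

Thus $\kappa$ measures how much more informative a sensor can become when its scalar input is less uncertain. It does not involve the prior, the vectors $a_u$ or the horizon.

**Definition 3.** *For $0<\alpha\le1$, a policy is $\alpha$-greedy if, after each history, it chooses a sensor and setting whose MI under the current posterior is at least $\alpha$ times the supremum over available choices.*

The parameter $\alpha$ allows for approximate evaluation of rewards and for suprema that are not attained.

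**Theorem 1.** *Under Assumption 1, if $\kappa<\infty$, every $\alpha$-greedy policy $g$ satisfies*
$$J^*\le \frac{C\kappa}{\alpha}\,J(g).$$

**Corollary 1.** *Under Assumption 1, suppose each sensor either has at most $m\ge2$ outcomes in every setting, or is a linear measurement in a fixed additive log-concave noise. Then $\kappa\lesssim\log m$, and every $\alpha$-greedy policy satisfies*
$$J^*\le \frac{C\log m}{\alpha}\,J(g).$$
*In particular, the factor is $C/\alpha$ for any mixture of binary and linear sensors.*

The same argument shows that, up to this factor, feedback is needed only for aiming.

**Theorem 2.** *Under Assumption 1 with $\kappa<\infty$, fix a rule that, given a posterior and a sensor, chooses a setting with at least $\alpha$ times that sensor's supremum MI. There is a fixed sensor sequence $u_1,\dots,u_T$ that earns at least $\alpha J^*/(C\kappa)$ when aimed by this rule.*

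Corollary 1 is proved in Section 3.2, and the theorems in Section 4.

### 2.1 Comparison to earlier guarantees

Adaptive submodularity [5] gives guarantees against closed loop policies, but information gain does not have that property in general. The closest result for MI is that of Chen, Hassani, Karbasi and Krause [6]. It concerns a finite set of hypotheses and a fixed set of tests. At equal budgets, its factor deteriorates with the number of hypotheses and with the noise.

Jedynak, Frazier and Sznitman [7] prove exact optimality of greedy search in a twenty questions model whose noise does not depend on the question. Paninski [8] gives an asymptotic theory in fixed dimension. Mussmann [9] studies greedy design for the risk of Bayesian linear regression. We know of no earlier guarantee against $J^*$ for probit or logistic sensors that is uniform in dimension, horizon and noise.

Following the covariance of a log-concave measure through successive conditionings is the idea of Eldan's stochastic localization [12]. Klartag and Lehec [13] combine it with (1) in their treatment of the slicing problem. The determinant comparison in Section 4 is the nonnegativity of a known matrix divergence [14].

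### 2.2 Tightness of bound

The factor $\log m$ cannot be improved. The construction uses a decoy, as in [1, Example 2].

**Example 2.** *Let $m\ge4$, $M=m$ and $b=2M+2$. Let $X_0$ be uniform on $[0,2^{b-1}]$, and let all other coordinates be independent and uniform on $[0,1]$.*

*Each of the first $b$ stages offers a comparator on $X_0$ and a decoy. The decoy quantizes a fresh coordinate at $\theta+1/3$ and $\theta+2/3$. Each of the last $M$ stages offers only a saturating quantizer of $X_0+\xi_t$, where $\xi_t$ is a fresh coordinate. This quantizer divides $[\theta,\theta+1)$ into $m-2$ equal cells and has two overflow outcomes.*

*Bisection locates $X_0$ in an interval of length $1/2$. Set $\theta$ to its left endpoint. Given $X_0$, the inner cells then have total probability at least $1/2$, and each has probability at most $1/(m-2)$. Hence $J^*\ge (M/2)\log(m-2)$.*

*The exact greedy policy takes every decoy, since $\log3>\log2$. Condition on the decoy outcomes and on any randomization. Until an inner outcome occurs, its later offsets depend only on overflow bits, so they take fewer than $2^M$ values. An inner outcome requires $X_0$ to be within distance $1$ of one of these values. This has probability at most $2^{M+2-b}=2^{-M}$. The reward equals the entropy of the outcomes, so*
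$$J(g)\le b\log3+(M+1)\log2+2^{-M}M\log m\lesssim M.$$
*Thus $J^*/J(g)\gtrsim\log m$.*

Since $\kappa\lesssim\log m$ here, the linear dependence on $\kappa$ in Theorem 1 is also optimal in the worst case.

### 2.3 Online version of guarantee

A bound on $J^*$ can be obtained from the posterior variances of any policy, without reference to $\kappa$.

**Theorem 3.** *Under Assumption 1, run any policy, and let $s_t(u)$ be its posterior standard deviation of $a_u^TX$ before stage $t$. Then*
$$J^*\le C\,\mathrm E\sum_{t=1}^T\max_{u\in U_t}\bar F_u(s_t(u)).$$

The expectation can be estimated by simulating that one policy.

## 3 Exploiting log-concavity

This section shows that the information curve controls both the information in one observation and its effect on the determinant of the posterior covariance. We fix a sensor, drop the subscript $u$, and write $q_y=q(\cdot\mid y)$.

Let $D$ denote relative entropy, and let $d^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The Hellinger distance $d$ is a metric, $d^2$ is jointly convex, and $d^2\le\min\{2,D\}$. In the other direction we use a familiar inequality (*cf.* [18]):
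$$t\log t-t+1\le(3+\log_+t)(\sqrt t-1)^2. \tag{2}$$
To check it, put $r=\sqrt t$ and apply $\log r\le r-1$, to $2r^2\log r$ when $r\le1$ and to $2(2r-1)\log r$ when $r\ge1$. It implies that $D(p\|q)\le(3+\log R)\,d^2(p,q)$ whenever $p\le Rq$.

### 3.1 Information in one observation

**Lemma 1.** *Let $q\in\mathcal Q$ and $s>0$. Let $Y$ be a log-concave scalar with standard deviation $\sigma$, and let $Z\sim q_Y$.*

*(a) $d^2(q_y,q_{y'})\lesssim(1+|y-y'|/s)^2F(s)$ for all $y,y'$.*

*(b) If $k=\sigma/s\ge1/4$, then $I(Y;Z)\lesssim F(s)+\log(2+k)\min\{1,k^2F(s)\}$.*

*(c) For $k\ge1$, $F(ks)\lesssim F(s)+\log(2+k)\min\{1,k^2F(s)\}$.*

*(d) $\sup_{q\in\mathcal Q}I(Y;Z)\asymp F(\sigma)$.*

*Proof.* By steering, a uniform input on any interval of length $s$ yields information at most $F(s)$.

(a) Suppose first that $|y-y'|\le s/2$. Let $W$ be uniform on the interval of length $s$ centered at $(y+y')/2$. Let $W^*=y+y'-W$ and $p=\mathrm E q_W$. With probability at least $1/2$, both $y$ and $y'$ lie between $W$ and $W^*$. On that event log-concavity gives $q_yq_{y'}\ge q_Wq_{W^*}$ pointwise, so $d(q_y,q_{y'})\le d(q_W,q_{W^*})$. Therefore
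$$\tfrac12d^2(q_y,q_{y'})\le \mathrm E\,d^2(q_W,q_{W^*})\le4\,\mathrm E\,d^2(q_W,p)\le4F(s).$$
The triangle inequality extends this to all $y,y'$.

(b) Center $Y$. For $j\in\mathbb Z$, let $p_j$ be the output law for a uniform input on $[js,(j+1)s)$. On this cell the density of $Y$ is at most $Cw_j/s$, where $w_j\propto e^{-c|j|/k}$ and $\sum_jw_j=1$. Put $r=\sum_jw_jp_j$. Then
$$I(Y;Z)\le \mathrm E\,D(q_Y\|r)\lesssim\sum_jw_j\big[F(s)+D(p_j\|r)\big].$$
Since $p_j\le r/w_j$, inequality (2) gives
$$D(p_j\|r)\lesssim\big(\log(2+k)+|j|/k\big)\,d^2(p_j,r).$$
Convexity and (a) give $d^2(p_j,r)\lesssim\min\{1,(k+|j|)^2F(s)\}$. Summing against $w_j$ proves (b).

(c) Apply (b) to the uniform law on $[0,ks]$, whose standard deviation is $ks/\sqrt{12}\ge s/4$.

(d) The upper bound is (b) with $k=1$. For the lower bound, the law of $Y$ is a mixture in which the uniform law on an interval of length $c\sigma$ has weight bounded below. MI is nonnegative and concave in the input law. By steering, the supremum is therefore $\gtrsim F(c\sigma)$, and $F(c\sigma)\gtrsim F(\sigma)$ by (c). □

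### 3.2 Specialization to finite alphabets and additive noise

*Proof of Corollary 1.* Let $s\le\sigma$, and consider a setting with at most $m$ outcomes. Let $Y$ be uniform on $[0,s]$, let $p=\mathrm E q_Y$, and put
$$\delta=\sup_{y,y'\in[0,s]}d^2(q_y,q_{y'}).$$
Lemma 1(a), at scale $\sigma$, gives $\delta\lesssim F(\sigma)$. If $\delta=0$, then $I(Y;Z)=0$. Otherwise define $\sqrt{r(z)}=\sqrt{p(z)}+\sqrt{\delta/m}$. For $y\in[0,s]$ we have $d^2(q_y,p)\le\delta$. Hence $q_y\le mr$ and $\sum_z(\sqrt{q_y}-\sqrt r)^2\le4\delta$. By (2),
$$I(Y;Z)\le \mathrm E\sum_z\Big[q_Y\log\frac{q_Y}{r}-q_Y+r\Big]\le4(3+\log m)\,\delta.$$
The first inequality holds because the middle expression is minimized over $r$ at $r=p$. Thus $F(s)\lesssim F(\sigma)\log m$.

For additive noise, all intervals of length $s$ yield the same information. The interval $[0,\sigma]$ contains disjoint intervals of length $s$ that cover at least half of it. Concavity gives $F(\sigma)\ge F(s)/2$. So $\kappa\lesssim\log m$, and Theorem 1 gives the guarantee. □

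### 3.3 Covariance of a section

Observing one coordinate of a non-Gaussian vector can change its covariance in every direction. The next lemma bounds the total change independently of dimension, even if the coordinate is observed exactly.

**Lemma 2.** *Let $X=(Y,V)\in\mathbb R\times\mathbb R^{n-1}$ be isotropic and log-concave. Let $m_y$ and $A_y$ be the mean and covariance of $V$ given $Y=y$, and put*
$$w(y)=|m_y|^2+\operatorname{tr}A_y-(n-1)-\log\det A_y\ \ge0,$$
*with $w=0$ if $n=1$. Then $\mathrm E\,w(Y)^2\lesssim1$.*

*Proof.* Let $f$ be the density of $X$ and $\varphi$ that of $Y$. Fix a Lebesgue point $y$ of $t\mapsto A_t$ in the interior of the support of $\varphi$. Put
$$\tau=\min\{P(Y\le y),P(Y\ge y)\},\qquad K=1+\log(1/\tau).$$
For $|t-y|\le\tau/2$ we have $c\tau\le\varphi(t)\le1$.

*Single directions.* For such $t$ and any unit vector $e$, the planar density bound shows that $e^TV$ given $Y=t$ has density at most $(C/\tau)e^{-c|x|}$. Its variance is therefore $\gtrsim\tau^2$ and its second moment is $\lesssim K^2$. Thus
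$$c\tau^2I\preceq A_t,\qquad A_t+m_tm_t^T\preceq CK^2I. \tag{3}$$

On the same interval, $-\log\varphi$ is convex with values in $[0,CK]$. So there is a length $\ell\asymp\tau/K$, with $\ell\le\tau/4$, such that $\log\varphi$ is $1/(2\ell)$-Lipschitz on $S_0=[y,y+\ell]$.

*Coarse scales.* Suppose $V$ has a log-concave law $\nu$ with $\mathrm E_\nu VV^T\preceq\Lambda I$. Applying (1) to the centered vector, and bounding the linear term separately, gives $\operatorname{Var}_\nu(V^TNV)\le24\Lambda^2\|N\|^2$. By Cauchy–Schwarz and duality, any law $\nu'\le2\nu$ then satisfies
$$\|\mathrm E_{\nu'}VV^T-\mathrm E_\nu VV^T\|\lesssim\Lambda.$$

Since $P(Y\in S_0)\ge e^{-CK}$, we can pass from $\mathbb R$ to $S_0$ through $O(K)$ nested intervals, each with at least half the probability of the one before. Conditioned on any of them, $V$ is log-concave and each $e^TV$ has density at most $e^{CK-c|x|}$. So $\Lambda\lesssim K^2$ at every step. Summing the steps, and removing the conditional means using (3), gives
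$$\big\|\mathrm E[A_Y\mid Y\in S_0]-I\big\|\lesssim K^3. \tag{4}$$

*Fine scales.* Continuing in this way would give a divergent sum. We make the steps summable by using many copies of each section. For $j\ge0$, let $k=2^j$ and $S_j=[y,y+\ell/k]$. Consider the log-concave density proportional to
$$\mathbf 1\{t\in S_j\}\prod_{i=1}^{2k}f(t,v_i).$$
Its $t$-marginal $\beta_j$ is proportional to $\varphi^{2k}$ on $S_j$, so its density varies there by a factor of at most $e$. Given $t$, the $v_i$ are independent copies of $V$ given $Y=t$.

Let $\bar A_j=\int A_t\,d\beta_j$ and $W_i=(v_{2i-1}-v_{2i})/\sqrt2$. The vector $(W_1,\dots,W_k)$ is centered and log-concave. Its covariance is block diagonal with $k$ blocks equal to $\bar A_j$. Also, $\sum_iW_i^TNW_i$ has conditional mean $k\operatorname{tr}(NA_t)$ given $t$. By (1) and (3),
$$k^2\operatorname{Var}_{\beta_j}\big(\operatorname{tr}(NA_t)\big)\le\operatorname{Var}\Big(\sum_iW_i^TNW_i\Big)\lesssim kK^4\|N\|^2.$$
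Since $\beta_{j+1}\le2e^2\beta_j$, Cauchy–Schwarz and duality give
$$\|\bar A_{j+1}-\bar A_j\|\lesssim K^22^{-j/2}.$$
The law of $Y$ given $Y\in S_0$ is at most $e^2\beta_0$, so likewise $\|\bar A_0-\mathrm E[A_Y\mid Y\in S_0]\|\lesssim K^2$. Finally, $\bar A_j\to A_y$ because $y$ is a Lebesgue point. Together with (4), this gives $\|A_y-I\|\lesssim K^3$.

*Conclusion.* Every eigenvalue $\lambda$ of $A_y$ is at least $c\tau^2$, so $\lambda-1-\log\lambda\lesssim K(\lambda-1)^2$. Hence $w(y)\lesssim K^7$ for almost every $y$. Evaluated at $Y$, the quantity $\tau$ is uniform on $(0,1/2)$, so $\mathrm EK^{14}\lesssim1$. □

### 3.4 Covariance volume after one observation

**Lemma 3.** *Let $X$ be log-concave, let $Y=a^TX$ have standard deviation $\sigma$, and let $Z\sim q_Y$ with $q\in\mathcal Q$. Then*
$$\log\det\operatorname{Cov}X-\mathrm E\log\det\operatorname{Cov}(X\mid Z)\lesssim F(\sigma).$$

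*Proof.* After an affine change of the state and of the sensor input, $X$ has an isotropic law $\mu$, $Y=X_1$ and $\sigma=1$. For a law $\nu$, define
$$\Delta(\nu)=\mathrm E_\nu|X|^2-n-\log\det\operatorname{Cov}_\nu X.$$
This is nonnegative and convex in $\nu$. The quantity to be bounded is $\mathrm E\Delta(\nu_Z)$, where $\nu_z$ is the posterior. Put $\omega(y)=1+y^2+w(y)$. Lemma 2 gives $\mathrm E[(1+Y^2)\omega(Y)]\lesssim1$.

We use two estimates for a law $\nu$ with density $L(Y)$ relative to $\mu$.

First, suppose $\chi^2=\operatorname{Var}_\mu L\le1/100$. Cauchy–Schwarz and (1) give $|\mathrm E_\nu X|\le\chi$ and $\|\mathrm E_\nu XX^T-I\|\le\sqrt8\chi$. Using $x-\log(1+x)\le x^2$ for $|x|\le1/2$, we get
$$\|\operatorname{Cov}_\nu X-I\|\le3\chi,\qquad\Delta(\nu)\le10\chi^2. \tag{5}$$

Second, for any $L$, the Schur complement of $\operatorname{Var}_\nu Y$ in $\operatorname{Cov}_\nu X$ is the error covariance of a linear prediction of $V$ from $Y$. It therefore dominates $\mathrm E_\nu A_Y$. Concavity of $\log\det$ gives
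$$\Delta(\nu)\le \mathrm E_\nu\,\omega(Y)-\log\operatorname{Var}_\nu Y. \tag{6}$$

Now let $p=\mathrm E q_Y$, $L_z(y)=q(z\mid y)/p(z)$ and $\delta_z=\mathrm E_\mu(\sqrt{L_z}-1)^2$. Lemma 1 gives
$$\mathrm E\,\delta_Z\le I(Y;Z)\lesssim F(1),\qquad d^2(q_y,p)\lesssim(1+y^2)F(1). \tag{7}$$
We divide the outcomes into two sets.

*Outcomes in $\mathcal B=\{z:\delta_z>1/1000\}$.* By (7) and Markov's inequality,
$$q_y(\mathcal B)\le2p(\mathcal B)+2d^2(q_y,p)\lesssim(1+y^2)F(1).$$
The prior density of $Y$ is at most $1$, so its entropy under $\nu_z$ is at least $-D(\nu_z\|\mu)$. The Gaussian maximum entropy bound then gives
$$-\log\operatorname{Var}_{\nu_z}Y\le\log(2\pi e)+2D(\nu_z\|\mu).$$
By (6),
$$\mathrm E[\Delta(\nu_Z);Z\in\mathcal B]\lesssim \mathrm E[\omega(Y)q_Y(\mathcal B)]+I(Y;Z)\lesssim F(1).$$

*Outcomes outside $\mathcal B$.* Write $L_z=L'+R$ with $L'=\min\{L_z,4\}$. Pointwise,
$$(L'-1)^2\le9(\sqrt{L_z}-1)^2,\qquad R\le4(\sqrt{L_z}-1)^2.$$
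Thus $\eta=\mathrm E_\mu R\le4\delta_z$. The law $\nu'=L'\mu/(1-\eta)$ has $\chi^2\le10\delta_z\le1/100$, so (5) applies to it. If $\eta>0$, let $\nu''=R\mu/\eta$ and write
$$\nu_z=(1-2\eta)\,\nu'+2\eta\,\frac{\nu'+\nu''}{2}.$$
Under $(\nu'+\nu'')/2$, the variance of $Y$ is at least $\frac12\operatorname{Var}_{\nu'}Y\ge1/4$. Also $\mathrm E_{\nu'}\omega\lesssim1$, since $\nu'\le5\mu$. Convexity, (5) and (6) give
$$\Delta(\nu_z)\lesssim\delta_z+\mathrm E_\mu[R\,\omega]\lesssim \mathrm E_\mu\big[(\sqrt{L_z}-1)^2\omega(Y)\big].$$
When $\eta=0$, this follows directly from (5). Integrating against $p$ bounds the contribution of these outcomes by a constant times $\mathrm E[\omega(Y)d^2(q_Y,p)]$, which is $\lesssim F(1)$ by (7). □

## 4 Closed loop control

A competing policy can outperform the greedy heuristic by measuring a direction in which its own posterior is much wider. The next theorem limits the total gain from such opportunities. Each one can be used to shrink a weighted average of the two posterior covariances, and Lemma 3 limits how far that average can shrink.

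**Theorem 4.** *Under Assumption 1, let $X$ and $X'$ be independent copies of the state. Run a policy $\pi$ on $X$ and a policy $\rho$ on $X'$, with independent noises. The policy $\pi$ sees only its own history, while $\rho$ may also consult the history and current choice of $\pi$. Let $u_t$ and $v_t$ be the sensors chosen by $\pi$ and $\rho$. Let $s_t(u)$ be the posterior standard deviation of $a_u^TX'$ before stage $t$. Then*
$$J(\pi)\lesssim \Gamma,\qquad \Gamma=\mathrm E\sum_{t=1}^T\Big[\bar F_{u_t}(s_t(u_t))+F_{v_t}(s_t(v_t))\Big].$$

*Proof.* Fix $0<\varepsilon\le1/e$, to be chosen later. For the analysis we take auxiliary observations of $X$, which both policies ignore. Let $\mathcal F_t$ contain all observations through stage $t$, including the auxiliary ones, and the choices for stage $t+1$.

Given $\mathcal F_t$, the likelihood factors into a function of $X$ and a function of $X'$. The two states are therefore conditionally independent and log-concave. Let $A_t$ and $B_t$ be their conditional covariances, and put
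$$G_t=\varepsilon A_t+(1-\varepsilon)B_t.$$
Initially $A_0=B_0=G_0=\Sigma$, the prior covariance.

*Auxiliary observations.* At stage $t$ write $a=a_{u_t}$, $F=F_{u_t}$, $\sigma^2=a^TA_{t-1}a$, $s=s_t(u_t)$ and $x=\varepsilon\sigma^2/s^2$. Define
$$f_t=F(\sigma),\qquad \lambda_t=\begin{cases}0,&x\le1,\\ \min\{f_t,\log(1+x)\},&x>1,\end{cases}\qquad b=e^{\lambda_t}-1.$$
If $b>0$, then after the observation of $\pi$ we also observe $a^TX$ in independent Gaussian noise of variance $\sigma^2/b$.

Put $\Phi=\mathrm E\sum_tf_t$ and $\Lambda=\mathrm E\sum_t\lambda_t$. Lemma 1(c) gives $\bar F_u(r)\lesssim\bar F_u(1)+\log(2+r)$ for each of the finitely many sensors. Hence $\Phi$, $\Lambda$ and $\Gamma$ are finite.

*Step 1: information and volume.* By Lemmas 1(d) and 3, the observation of $\pi$ has conditional information $\lesssim f_t$. It also reduces the expected log-determinant of the covariance of $X$ by $\lesssim f_t$.

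Let $\tilde\sigma^2$ be the variance of $a^TX$ after that observation. The information of the auxiliary observation, and its information curve at $\tilde\sigma$, are both at most $\frac12\log(1+b\tilde\sigma^2/\sigma^2)$. By Jensen's inequality, this has conditional expectation at most $\lambda_t/2$.

The observations of $\rho$ carry no conditional information about $X$. The chain rule and Lemma 3 therefore give
$$J(\pi)\le I(X;\mathcal F_T)\lesssim\Phi+\Lambda, \tag{8}$$
$$\mathrm E\log\frac{\det\Sigma}{\det A_T}\lesssim\Phi+\Lambda,\qquad \mathrm E\log\frac{\det\Sigma}{\det B_T}\lesssim\Gamma. \tag{9}$$
The same bounds hold at earlier stages. Together with $\log\det\le\operatorname{tr}$ and concavity, they show that all log-determinants below are integrable.

*Step 2: bounding $\Phi$.* We claim that
$$f_t\le C\log(1/\varepsilon)\,\lambda_t+C_\varepsilon\bar F(s),$$
where $C_\varepsilon$ depends only on $\varepsilon$. There are three cases.

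- If $x\le1$, then $\sigma\le s/\sqrt\varepsilon$. Use the definition of $\bar F$ when $\sigma\le s$, and Lemma 1(c) otherwise.
- If $x>1$ and $\lambda_t=f_t$, the claim is immediate.
- If $x>1$ and $\lambda_t=\log(1+x)$, Lemma 1(c) gives $f_t\lesssim F(s)+\log(2+\sqrt{x/\varepsilon})\lesssim F(s)+\log(1/\varepsilon)\lambda_t$.

Summing over stages,
$$\Phi\le C\log(1/\varepsilon)\,\Lambda+C_\varepsilon\Gamma. \tag{10}$$

*Step 3: bounding $\Lambda$.* The posterior mean of $X$ does at least as well as the best linear estimate from the auxiliary observation alone. With $v=A_{t-1}a/\sigma$, this gives
$$\mathrm E[A_t\mid\mathcal F_{t-1}]\preceq A_{t-1}-\frac b{1+b}\,vv^T.$$
Also $\mathrm E[B_t\mid\mathcal F_{t-1}]\preceq B_{t-1}$. By Cauchy–Schwarz,
$$\varepsilon\,v^TG_{t-1}^{-1}v\ge\frac{\varepsilon(a^Tv)^2}{a^TG_{t-1}a}\ge\frac{\varepsilon\sigma^2}{\varepsilon\sigma^2+s^2}=\frac x{1+x}.$$
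Jensen's inequality and the matrix determinant lemma now yield
$$\begin{aligned}\log\det G_{t-1}-\mathrm E[\log\det G_t\mid\mathcal F_{t-1}]&\ge-\log\Big(1-\frac{bx}{(1+b)(1+x)}\Big)\\&=\log\Big(1+\frac{bx}{1+b+x}\Big)\\&\ge\log(1+b/3)\ \ge\ \lambda_t/3.\end{aligned}$$
The last line uses that either $b=0$, or $x>1$ and $b\le x$.

Sum over stages. Concavity gives $\log\det G_T\ge\varepsilon\log\det A_T+(1-\varepsilon)\log\det B_T$, so (9) implies
$$\frac\Lambda3\le \mathrm E\log\frac{\det\Sigma}{\det G_T}\le C\varepsilon(\Phi+\Lambda)+C\Gamma. \tag{11}$$

*Conclusion.* Substituting (10) into (11), and enlarging the constants, gives
$$\Lambda\le C\varepsilon\log(1/\varepsilon)\,\Lambda+C_\varepsilon\Gamma.$$
Choose a universal $\varepsilon$ for which the coefficient of $\Lambda$ on the right is at most $1/2$. Then $\Lambda\lesssim\Gamma$. Inequality (10) gives $\Phi\lesssim\Gamma$, and (8) completes the proof. □

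*Proof of Theorem 3.* Take $\rho$ to be the given policy. Both terms at stage $t$ in $\Gamma$ are at most $\max_{u\in U_t}\bar F_u(s_t(u))$. Take the supremum over $\pi$. □

*Proof of Theorem 1.* By Lemma 1(d), the conditional reward of $g$ at stage $t$ is at least
$$c\alpha\max_{u\in U_t}F_u(s_t(u))\ge\frac{c\alpha}\kappa\max_{u\in U_t}\bar F_u(s_t(u)).$$
Sum over stages and apply Theorem 3. □

*Proof of Theorem 2.* Given $\pi$, let $\rho$ copy its sensor choices, so that $v_t=u_t$, and choose settings by the given rule. By Lemma 1(d) and Theorem 4, the expected reward of $\rho$ is $\gtrsim\alpha\Gamma/\kappa\gtrsim\alpha J(\pi)/\kappa$.

The sequence $(u_t)$ is independent of $X'$ and of the noise in its observations. This reward is therefore an average over fixed sensor sequences. The best of the finitely many sequences does at least as well, for every $\pi$. □

### 4.1 Role of the assumptions

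Corollary 1 fails, already for $m=3$, if we drop steering, log-concavity of the likelihoods, or log-concavity of the prior.

**Example 3.** *Use two phases as in Example 2. There are $b$ stages that offer a comparator or a decoy, followed by $M=b^2$ stages with noiseless binary sensors. The exact greedy policy takes every decoy.*

*(a) Restricted steering. Let $W\sim\mathcal N(0,I_b)$. Stage $i\le b$ offers a comparator on $W_i$. The second phase offers $\mathbf 1\{v^TW>\theta\}$ for $v\in\{\pm b^{-1/2}\}^b$ and $\theta\ge\sqrt b/2$. Each such event has prior probability at most $e^{-b/8}$. A policy that learns the signs of $W$ can take $v=\operatorname{sign}(W)/\sqrt b$. With probability tending to one it finds $v^TW>\sqrt b/2$, and it can then bisect the posterior of $v^TW$ at every remaining stage.*

*(b) A likelihood that is not log-concave. Take $X_0$ and $\xi_t$ as in Example 2, and replace the saturating quantizer by the detector $\mathbf 1\{\theta\le X_0+\xi_t<\theta+1/2\}$. A detection has prior probability at most $2^{-b}$. A policy that has located $X_0$ in $[x,x+1/2]$ takes $\theta=x+1/2$ and earns $\log2$ per stage.*

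*(c) A prior that is not log-concave. Let $X_0$ be uniform on $\{1,\dots,2^b\}$, and add state coordinates $X_{j,t}=\xi_t\mathbf 1\{X_0=j\}$. The second phase offers comparators on $X_{j,t}$ at stage $t$. A policy that has learned $X_0$ earns $\log2$ per stage, while any fixed $j$ equals $X_0$ with probability $2^{-b}$.*

*In each case, condition on the decoy outcomes and on any randomization. A union bound shows that the greedy outcomes in the second phase equal one fixed string, except with probability $\eta\le Me^{-b/8}$. Their entropy is at most $(1+\eta M)\log2\lesssim1$. Hence $J(g)\lesssim b$, while $J^*\gtrsim b^2$ for large $b$.*

## 5 Conclusion

For log-concave priors and steerable log-concave sensors with scalar input, a one-dimensional diminishing returns condition yields a guarantee against every closed loop policy, in every dimension and over every horizon. The factor is a universal constant for binary sensors and $\Theta(\log m)$ in the worst case for $m$ outcomes. The constant produced by the proof is large. Its best value remains open, as does an extension to sensors that respond jointly to several linear functions of the state.
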